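\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\smix}{\text{smix}}

\begin{document}

\title{A Short Proof of Fair Robustness\\ under Domain Mixup}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A classifier trained to resist adversarial attacks can protect one class much better than another. Zhong and Tandon proposed narrowing this gap by mixing samples within each class, and computed the resulting class-wise risks of the optimal linear classifier for Gaussian data. In this paper, we give a short, self-contained proof of their result. We show that the standardized margins of the two classes are determined by a pair of linear equations, the second being the first with its coefficients exchanged. Adding the two gives one formula for natural and adversarial training, with equal or unequal variances. The class-wise gap is then the Gaussian measure of an interval, which mixup shortens and moves away from the origin. This proves that mixup reduces the gap, and removes the assumption of equal variances from that conclusion. We also correct a dimension factor in the original statement.
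\end{abstract}

\section{Introduction}
Adversarial training \cite{madry} minimizes the worst-case error under small input perturbations, averaged over the data. A small average can conceal a large error on one class, and such imbalance is common in practice \cite{xu,benz,ma}. As a remedy, Zhong and Tandon \cite{zt} apply mixup \cite{mixup} to pairs of samples with the same label. Their main result gives the class-wise natural and adversarial risks of the best linear classifier for two mixed Gaussian classes \cite[Theorems 3 and 4]{zt}. From it they conclude that, for equal variances, mixup brings the two risks closer together.

Their proof appeals to an argument by contradiction from Xu et al.\ \cite{xu} to show that the optimal weights are all equal, and then solves for a stationary threshold. Quicker ways to find the weights are known. Hu et al.\ \cite[App.~A.2]{hu} use the Cauchy--Schwarz inequality. Their work, like the Gaussian results of \cite{bhagoji,dan,dobriban} on optimal robust classifiers, assumes a common covariance. For unequal variances, the most direct treatment we know is that of Vysogorets et al.\ \cite[Sec.~4, App.~B]{drop}, who consider the natural risk. They reduce to one dimension, order the variances, and identify the optimal threshold as the larger root of a quadratic. To obtain the result of \cite{zt} by this route, one must still expand and solve the quadratic, decide which root is the minimum, and substitute it into the risks. Equal variances need a second computation, because the root has the difference of the variances in its denominator.

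\textbf{Main Contributions}
We replace these computations by one observation. Write the two class risks as $\Phi(-u)$ and $\Phi(-v)$, and let $\sigma_\pm$ be the class standard deviations. Optimizing the weights fixes $\sigma_+u+\sigma_-v$. For the \emph{exchanged} combination $\sigma_-u+\sigma_+v$, the first-order condition gives its square and the second-order condition gives its sign. Adding the two combinations yields $u+v$, and both risks follow (Theorem~\ref{thm:risk}). The computation is the same for all variances, and the threshold is needed only to translate the answer into the notation of \cite{zt}. The resulting formula shows directly that mixup reduces the gap, for unequal variances as well (Theorem~\ref{thm:gap}).

The individual tools are classical. Standardized margins for Gaussian classes with different covariances go back to Anderson and Bahadur \cite{ab}. We find the weights as in \cite{hu,drop}, and the algebraic identity we use is a case of Brahmagupta's. Our contribution is the use of the exchanged combination and what follows from it. The proofs rely on none of the cited results.

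\section{Preliminaries and Problem Statement}
We work in the binary model of \cite{ma,zt}. Throughout, $\Phi$ and $\phi$ are the standard normal distribution function and density, and $\one=(1,\dots,1)\in\mathbb{R}^d$.

\begin{definition}[Data Distribution]\label{def:data}
Fix $0<\alpha<1$, $\mu_\pm\in\mathbb{R}$ and $\sigma_\pm>0$. The label $y\in\{-1,+1\}$ equals $+1$ with probability $\alpha$, and
\[
x\mid\{y=\pm1\}\ \sim\ \mathcal{N}(\pm\mu_\pm\one,\ \sigma_\pm^2I).
\]
\end{definition}

\noindent\textbf{Natural and Adversarial Training Classifiers}
A linear classifier is a map $f(x)=\operatorname{sign}(\langle w,x\rangle+b)$, with $\operatorname{sign}(0)=+1$. For a radius $\epsilon\ge0$, its class-wise and overall risks are
\begin{align*}
R^{\pm1}(f)&=\mathbb{P}\big(\exists x':\|x'-x\|_\infty\le\epsilon,\ f(x')\ne y\ \big|\ y=\pm1\big),\\
R(f)&=\alpha R^{+1}(f)+(1-\alpha)R^{-1}(f).
\end{align*}
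These are the natural risks when $\epsilon=0$ and the adversarial risks when $\epsilon>0$, so we treat both together. We write $f^*$ for a minimizer of $R$ among linear classifiers. The choice $w=0$ gives the two constant classifiers, whose overall risks are $\alpha$ and $1-\alpha$. We set
\[
m=\mu_++\mu_--2\epsilon,\qquad L=\log\frac{\alpha\sigma_-}{(1-\alpha)\sigma_+},
\]
and assume $m>0$, which is implicit in \cite{zt} (see Remark~\ref{rem:scope}). For comparison, we recall the known risks without mixup.

\begin{proposition}[{\cite{xu,ma}, as recalled in \cite[Props.~1, 2]{zt}}]\label{prop:known}
If $\sigma_+=\sigma_-=\sigma$, then
\[
R^{\pm1}(f^*)=\Phi\Big(-c\mp\frac{L}{2c}\Big),\qquad c=\frac{m\sqrt d}{2\sigma}.
\]
\end{proposition}

\noindent\textbf{Quantifying Class-wise Discrepancy}
As in \cite{zt}, the unfairness of $f$ is measured by
\[
\Delta(f)=\big|R^{+1}(f)-R^{-1}(f)\big|.
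\]

\noindent\textbf{Problem Statement}
We want the class-wise risks of the optimal linear classifier after mixup, for arbitrary variances, in a form that reveals the effect on $\Delta$. It turns out that the formula in Proposition~\ref{prop:known} persists and only the value of $c$ changes.

\section{Main Results and Discussion}
We first describe the mixed data. We then state the class-wise risks (Theorem~\ref{thm:risk}) and the reduction in discrepancy (Theorem~\ref{thm:gap}), and follow each with remarks that relate it to \cite{zt}.

\vspace{5pt}
\noindent\textbf{Domain Mixup Training Classifier}
Fix $\lambda\in[0,1]$. Given the label $y$, draw two independent samples $x_1,x_2$ of that class and put $x_\smix=\lambda x_1+(1-\lambda)x_2$. The pair $(x_\smix,y)$ follows Definition~\ref{def:data} with both variances multiplied by
\[
g=\lambda^2+(1-\lambda)^2\in[\tfrac12,1].
\]
Let $R^{\pm1}_\smix$, $R_\smix$ and $\Delta_\smix$ be the quantities defined above with $x_\smix$ in place of $x$. These are the risks computed in \cite{zt}. Let $f^*_\smix$ minimize $R_\smix$ among linear classifiers. Taking $\lambda=0$ recovers the problem without mixup. Finally, put
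\[
D=m\sqrt{d/g},\qquad \delta=\sigma_-^2-\sigma_+^2.
\]

\begin{theorem}[Domain Mixup Natural and Adversarial Training]\label{thm:risk}
A minimizer $f^*_\smix$ exists, and it cannot be constant if $\sigma_+=\sigma_-$. For any variances, every nonconstant minimizer satisfies
\begin{equation}\label{eq:main}
R^{\pm1}_\smix(f^*_\smix)=\Phi\Big(-c\mp\frac{L}{2c}\Big),
\end{equation}
where
\begin{equation}\label{eq:c}
c=\frac{D+\sqrt{D^2+2L\delta}}{2(\sigma_++\sigma_-)}>0.
\end{equation}
In the notation of \cite{zt}, where $K=dL$, this reads as follows. If $\sigma_+\ne\sigma_-$, then
\begin{align}
R^{\pm1}_\smix(f^*_\smix)&=\Phi\left(\frac{\mp s^*-d(\mu_\pm-\epsilon)}{\sqrt{dg}\,\sigma_\pm}\right),\label{eq:unequal}\\
s^*&=\frac{M+\sigma_+\sigma_-\sqrt{d^2m^2+2Kg\delta}}{\delta},\label{eq:s}
\end{align}
with $M=-d\big((\mu_+-\epsilon)\sigma_-^2+(\mu_--\epsilon)\sigma_+^2\big)$. If $\sigma_+=\sigma_-=\sigma$, then
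\begin{equation}\label{eq:equal}
R^{\pm1}_\smix(f^*_\smix)=\Phi\left(\frac{-d^2m^2\mp2K\sigma^2g}{2\sigma m\sqrt{d^3g}}\right).
\end{equation}
\end{theorem}

Appendix~\ref{app:risk} contains the proof. Equations \eqref{eq:unequal}--\eqref{eq:equal} are Theorem~4 of \cite{zt}, and for $\epsilon=0$ they are its Theorem~3. We allow $K$ to have either sign. The next two remarks explain why the remaining differences from the printed statements are necessary.

\begin{remark}[A dimension factor]
The thresholds printed in \cite{zt} amount to \eqref{eq:s} with $m^2$ in place of $d^2m^2$, which is correct only for $d=1$. For example, let $\alpha=\frac12$, $\mu_\pm=1$, $\sigma_+=1$, $\sigma_-=2$ and $\epsilon=0$. The printed threshold is $-5d/3+O(\sqrt d)$, so its risk on class $+1$ tends to $1$ as $d\to\infty$. It cannot be optimal, since both risks of $\operatorname{sign}\langle\one,x\rangle$ tend to $0$. Formula \eqref{eq:equal} is exactly as printed.
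\end{remark}

\begin{remark}[Degenerate cases]\label{rem:scope}
The formulas of \cite{zt} are undefined for $m=0$. For $m<0$, whenever they are real, the two arguments of $\Phi$ have a positive sum. The two risks then sum to more than $1$, and the better constant classifier has a lower overall risk. So $m>0$ is needed.

With unequal variances, the optimum can be constant even if $m,K>0$. For $d=m=1$, $\alpha=0.9$, $\sigma_+=2$ and $\sigma_-=1$, we have $D^2+2L\delta\le2-6\log4.5<0$, so Theorem~\ref{thm:risk} leaves only constant minimizers. A constant classifier has class-wise risks $0$ and $1$, which are not values of $\Phi$. Theorem~\ref{thm:risk} therefore covers every case in which the conclusion of \cite{zt} can hold.
\end{remark}

We now turn to fairness. By \eqref{eq:main} and the symmetry of $Z\sim\mathcal{N}(0,1)$, a nonconstant minimizer has
\begin{equation}\label{eq:interval}
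\Delta_\smix(f^*_\smix)=\mathbb{P}\Big(|Z-c|\le\frac{|L|}{2c}\Big).
\end{equation}
Mixup leaves $L$ unchanged and increases $c$, so this interval becomes shorter and its center moves away from the origin.

\begin{theorem}[Reduction of the Discrepancy]\label{thm:gap}
For $0<\lambda<1$ and any variances,
\begin{equation}\label{eq:gap1}
\Delta_\smix(f^*_\smix)\le\Delta(f^*).
\end{equation}
The reduction persists when $f^*_\smix$ is tested on unmixed data:
\begin{equation}\label{eq:gap2}
\Delta(f^*_\smix)\le\Delta(f^*).
\end{equation}
Both inequalities are strict if $L\ne0$ and $f^*$ is nonconstant.
\end{theorem}

Appendix~\ref{app:gap} contains the proof.

\begin{remark}
For equal variances, \eqref{eq:gap1} is the conclusion of \cite[Remarks 1 and 3]{zt}. The derivation there replaces the interval in \eqref{eq:interval} by one centered at $0$, which changes its probability. Our argument shows that the conclusion is nevertheless true. Related comparisons, between natural and adversarial training, appear in \cite{xu,ma,hu}. The fact that the natural risks agree when $L=0$ was observed in \cite{drop}.
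\end{remark}

\begin{remark}
Let $\sigma_+=\sigma_-=\sigma$, $L>0$ and $0<\lambda<1$, and let $c_0=c\sqrt g$ be the value of \eqref{eq:c} without mixup. In passing from $c_0$ to $c$, the margin $c-L/(2c)$ increases, while $c+L/(2c)$ changes by $(c-c_0)\big(1-L/(2cc_0)\big)$. Hence
\[
R^{+1}(f^*)\le R^{+1}_\smix(f^*_\smix)\le R^{-1}_\smix(f^*_\smix)\le R^{-1}(f^*)
\]
holds exactly when $2cc_0\le L$, that is, when $g\ge d^4m^4/(4K^2\sigma^4)$. This recovers \cite[Remark 4]{zt}, and also \cite[Remark 2]{zt} with $d^2$ corrected to $d^4$.
\end{remark}

\section{Conclusion}
We derived the class-wise risks under domain mixup from two linear combinations of the standardized margins. One computation covers natural and adversarial training and all variances. It expresses the discrepancy as the Gaussian measure of an interval, which explains why mixup reduces it. These results concern population risks of linear classifiers on Gaussian data and make no claim about neural networks.

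\appendices
\section{Proof of Theorem \ref{thm:risk}}\label{app:risk}
\begin{proof}
\emph{The weights.} Scale a nonconstant classifier so that $g\|w\|_2^2=1$. In class $\pm1$, the score $\langle w,x_\smix\rangle+b$ is then Gaussian with standard deviation $\sigma_\pm$, and the worst perturbation shifts it by $\mp\epsilon\|w\|_1$. The risks of classes $+1$ and $-1$ are therefore $\Phi(-u)$ and $\Phi(-v)$, where
\begin{equation}\label{eq:uv}
\begin{aligned}
\sigma_+u&=\mu_+\langle w,\one\rangle-\epsilon\|w\|_1+b,\\
\sigma_-v&=\mu_-\langle w,\one\rangle-\epsilon\|w\|_1-b.
\end{aligned}
\end{equation}
Since $m>0$ and $\langle w,\one\rangle\le\|w\|_1\le\sqrt{d/g}$, adding gives $\sigma_+u+\sigma_-v\le m\|w\|_1\le D$, with equality throughout exactly when $w=\one/\sqrt{dg}$. Replacing any other $w$ by this one, with $b$ chosen to preserve $u$, increases $v$ and strictly lowers the risk. So we fix $w=\one/\sqrt{dg}$, and then
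\begin{equation}\label{eq:line}
\sigma_+u+\sigma_-v=D.
\end{equation}
The overall risk $r(b)=\alpha\Phi(-u)+(1-\alpha)\Phi(-v)$ is continuous, and its limits as $b\to\pm\infty$ are the risks of the constant classifiers. Hence a minimizer exists.

\emph{The margins.} Put
\[
S=\sigma_-u+\sigma_+v,\qquad q=\tfrac12(u^2-v^2)-L.
\]
Since $u'(b)=1/\sigma_+$ and $v'(b)=-1/\sigma_-$,
\begin{equation}\label{eq:deriv}
r'(b)=\frac{\alpha\phi(u)}{\sigma_+}\,(e^{q}-1),\qquad q'(b)=\frac{S}{\sigma_+\sigma_-}.
\end{equation}
At a nonconstant minimizer, $r'=0$ and $r''\ge0$, which say that $u^2-v^2=2L$ and $S\ge0$. The cross terms in $S^2-D^2$ cancel, so
\[
S^2-D^2=\delta(u^2-v^2)=2L\delta,
\]
and therefore
\begin{equation}\label{eq:swap}
\sigma_-u+\sigma_+v=\sqrt{D^2+2L\delta}.
\end{equation}
Adding \eqref{eq:line} and \eqref{eq:swap} gives $u+v=2c>0$. Then $u-v=2L/(u+v)=L/c$, which proves \eqref{eq:main}.

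\emph{The forms stated in \cite{zt}.} If $\sigma_+=\sigma_-=\sigma$, then $S=D$ for all $b$, so $q$ is affine with positive slope. By \eqref{eq:deriv}, $r$ strictly decreases and then strictly increases, so neither constant classifier is optimal. Here $c=D/(2\sigma)$, and \eqref{eq:main} is \eqref{eq:equal}.

If $\sigma_+\ne\sigma_-$, put $s^*=\sqrt{dg}\,b$, so that \eqref{eq:uv} gives \eqref{eq:unequal}. Using $\delta u=\sigma_-S-\sigma_+D$ and $\sqrt{dg}\,D=dm$, we get
\begin{align*}
\delta s^*&=\sqrt{dg}\,\sigma_+\delta u-d(\mu_+-\epsilon)\delta\\
&=\sigma_+\sigma_-\sqrt{dg}\,S-d\big(m\sigma_+^2+(\mu_+-\epsilon)\delta\big)\\
&=\sigma_+\sigma_-\sqrt{d^2m^2+2Kg\delta}+M.\qedhere
\end{align*}
\end{proof}

\section{Proof of Theorem \ref{thm:gap}}\label{app:gap}
\begin{proof}
If $f^*$ is constant, then $\Delta(f^*)=1$ and both inequalities are trivial. Suppose it is not. Since $g<1$, mixup strictly increases $D$. By \eqref{eq:line}, some classifier then has, on the mixed data, the same $u$ as $f^*$ has on the unmixed data, and a larger $v$. Thus
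\[
R_\smix(f^*_\smix)<R(f^*)\le\min\{\alpha,1-\alpha\},
\]
so $f^*_\smix$ is also nonconstant, and \eqref{eq:interval} applies to both problems.

\emph{Mixed data.} If $L=0$, both sides of \eqref{eq:gap1} vanish. Otherwise, note that for $c,h>0$ the probability $\mathbb{P}(|Z-c|\le h)$ is increasing in $h$, and its derivative in $c$ is $\phi(c+h)-\phi(c-h)<0$. So \eqref{eq:interval} is strictly decreasing in $c$. By \eqref{eq:c}, $c$ is strictly increasing in $D$, which gives \eqref{eq:gap1} with strict inequality.

\emph{Unmixed data.} Consider the line \eqref{eq:line} of the unmixed problem, parametrized by $b$. Along it, $S$ is affine and equals $D>0$ at the point $u=v$. Hence $\{S\ge0\}$ is an interval, and on it $u^2-v^2$ is strictly increasing by \eqref{eq:deriv}. The margins of $f^*_\smix$ on unmixed data are $\sqrt g$ times its margins on mixed data. The interval therefore contains the point $u=v$, the point of $f^*_\smix$ and the point of $f^*$, at which $u^2-v^2$ equals $0$, $2gL$ and $2L$ respectively. So the second point lies between the other two, strictly if $L\ne0$. Since $R^{-1}-R^{+1}$ is strictly increasing in $b$ and vanishes at the first point, \eqref{eq:gap2} follows, with strict inequality if $L\neq0$.
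\end{proof}

\end{document}
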